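# Infinite Variance Makes Yogi Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

YOGI modifies ADAM so that its effective learning rate can only rise in a controlled way. Yet the original analysis gives both methods the same guarantee: stationarity up to an error proportional to the gradient variance. We determine what the control achieves when the learning rate, the decay parameters and the minibatch size are all constant. We classify update rules by an *order* $k$, which is $0$ for ADAM and $2$ for YOGI. Under additive noise, a rule converges on all bounded separable nonconvex problems, or on all box-constrained convex problems, if and only if every coordinate of the noise has an *infinite* $k$-th moment. Thus ADAM fails for every integrable noise law, and YOGI succeeds exactly when the variance is infinite.

For general bounded smooth objectives and tail index $p\in(1,2)$, we show that YOGI anneals its own effective learning rate to the order $T^{-1/p}$ and converges at rate $T^{-(1-1/p)}$, whatever its hyperparameters. For objectives that are only bounded below, we find a sharp threshold on $\beta_2$ that depends on $p$ alone. One consequence is that convergence can be obtained by adding noise to the gradients instead of enlarging the minibatch.

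## 1 Introduction

This paper concerns the minimization of a smooth, possibly nonconvex expected loss,

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{s}[\ell(x,s)], \tag{1}$$

from stochastic gradients. When the noise persists at the solution, the steps must shrink for the error to vanish. SGD uses a schedule for this purpose, and ADAGRAD [4] divides by the root of a growing sum of squared gradients. ADAM [2] forgets old gradients, so its effective learning rate can rise again, and it can fail even on convex problems [3].

Zaheer et al. [1] offered two remedies. The first is to reduce the variance $\sigma^2$ by increasing the minibatch size $b$. The second is YOGI, an additive rule built on the intuition that a controlled increase of the effective learning rate is what convergence requires. Their theory supports only the first remedy, since it gives the same bound $O(1/T+\sigma^2/b)$ for both methods. This leaves two questions. Can control by itself make a method converge? How much control is needed?

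We answer both in the setting of [1], with a constant learning rate, and we keep the minibatch size constant too. The answer reverses the usual role of the variance. Finite variance is what *prevents* YOGI from converging, and heavy tails, which have been reported in deep learning [10, 11], make it converge.

**Contributions.** Our results are the following.

- We give a necessary and sufficient condition for convergence with constant hyperparameters (Theorem 1). It covers a class of rules that contains ADAM and YOGI, and it separates the two. It also shows that YOGI's error floor tends to zero as the variance *grows*, as long as a moment of some order $p>1$ stays bounded.
- For bounded nonconvex objectives in any dimension, and state-dependent power-law noise, we prove that YOGI finds the step size of tuned SGD in every coordinate and attains the corresponding rate (Theorem 2). There is no condition on $\eta,\beta_1,\beta_2$ or $\epsilon$, and no logarithmic loss.
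- For objectives that are only bounded below, we identify a critical value $\beta_2^*(p)$ (Theorem 3). Above it YOGI converges. Below it YOGI can climb a convex function forever. The threshold does not depend on the objective, the noise scale, the dimension or the target accuracy.

**Related Work.** The guarantees for ADAM known to us leave an error floor under general persistent noise, unless the batch size or a decay parameter is tied to the horizon or the accuracy [1, 5, 6]. Dereich et al. prove non-convergence of ADAM and related methods for non-vanishing learning rates and bounded data [7], and of ADAM for asymmetric data [8]. The negative half of Theorem 1 is in the spirit of [7], and it locates the moment condition at which this obstruction ends. For YOGI, the noiseless case is treated in [9]. We know of no earlier proof that it converges under persistent noise with constant hyperparameters.

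Under a $p$-th moment bound, the rate $T^{-(1-1/p)}$ for the squared gradient norm is attained by SGD with a tuned step size and is tight for SGD [12]. Scalar ADAGRAD attains it on bounded objectives [13]. ADAM with $\beta_2=1-1/T$ and a tuned step size attains it up to a logarithm when $p\ge4/3$ [14]. Tuned clipping is faster [11]. All these works treat heavy tails as an obstacle, and the step size decays by design. Here the tails cause the decay, so we also assume a lower bound on them. Theorem 1 shows that some such assumption is necessary.

Several of our tools are borrowed. We compare with the previous step size as in [1], handle momentum with an auxiliary iterate as in [15], and sum by parts against a bounded objective as in [13]. Our counterexample uses the rare large gradients of [3]. Drift arguments for chains without a stationary law are classical [16], and the mechanism resembles aging in trap models [17].

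**Notation.** Operations on vectors are coordinatewise, and $x_{t,i}$ is coordinate $i$ of $x_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before $g_t$ is drawn, and $\bar r=\max(r,1)$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on the problem, the hyperparameters and the initial state, but never on $t$, $T$ or the deviation parameter $A$.

## 2 Preliminaries

Throughout, $f$ is $L$-smooth and bounded below, and $|\partial_if|\le G$ for all $i$. The last condition is automatic if $f$ is bounded. The minibatch gradient $g_t$ satisfies $\mathbb E_tg_t=\nabla f(x_t)$ and need not be bounded. As in [1], we measure the error at $x_a$, where $a$ is uniform on $\{1,\dots,T\}$ and independent of the run.

Each theorem uses one of three noise models.

**(A) Additive noise.** $g_t=\nabla f(x_t)+\xi_t$, where the $\xi_t$ are independent copies of an integrable mean-zero vector $\xi$. No coordinate of $\xi$ is almost surely zero.

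**(P) Power-law tails.** There are $p_i\in(1,2)$ and $K\ge1$ such that, for all $t\le T$ and all $i$,

$$\mathbb P_t(|g_{t,i}|>u)\le Ku^{-p_i}\quad(u\ge1),\qquad \mathbb P_t(|g_{t,i}|>u)\ge K^{-1}u^{-p_i}\quad(1\le u\le T^{1/p_i}).$$

**(E) Exact tails.** There are $p\in(1,2)$, $K\ge1$ and predictable $c_{t,i}\in[1/K,K]$ such that $u^p\,\mathbb P_t(|g_{t,i}|>u)-c_{t,i}\to0$ as $u\to\infty$, uniformly in $t$, $i$ and the history.

After enlarging $K$, (E) implies (P) for every $T$. Both models allow skewed noise that depends on the iterate, with any dependence between coordinates. Additive noise with $\mathbb P(|\xi_i|>u)\sim c_iu^{-p}$ satisfies both, and so does its average over a minibatch of fixed size. The lower bound in (P) only concerns magnitudes that a run of length $T$ typically sees, so (P) also covers truncated power laws.

## 3 Algorithms

We consider methods whose state changes as a function of its previous value and the current gradient magnitude. It is convenient to work with $r_t=\sqrt{v_t}$.

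> **Algorithm 1** Adaptive method with rule $\Phi$
>
> **Input:** $x_1\in\mathbb R^d$, $r_0\ge0$, $\eta>0$, $\epsilon>0$, $0\le\beta_1<1$. Set $m_0=0$.
>
> **for** $t=1$ **to** $T$ **do**
>
> 1. Compute $g_t$ and set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 2. Set $r_t=\Phi(r_{t-1},|g_t|)$ and $\gamma_t=\eta/(r_t+\epsilon)$.
> 3. Set $x_{t+1}=x_t-\gamma_tm_t$.

The vector $\gamma_t$ is the effective learning rate. With $\beta_2\in(0,1)$ and $\alpha=1-\beta_2$, the two algorithms of [1] are

$$\text{ADAM: }\ \Phi(r,z)^2=r^2-\alpha(r^2-z^2),\qquad \text{YOGI: }\ \Phi(r,z)^2=r^2-\alpha\,\mathrm{sign}(r^2-z^2)\,z^2 .$$

### 3.1 Adam, Yogi and the order of a rule

We measure control by how much a small gradient can lower $r$.

**Definition 1.** *A measurable rule $\Phi$ has order $k\ge0$ if there is $\theta\in(0,1)$ such that, with $0^0=1$,*

$$\begin{aligned}
&\max(r,\theta z)\le\Phi(r,z)\le z/\theta &&\text{if } z\ge r, &&\text{(R1)}\\
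&0\le r-\Phi(r,z)\le(1-\theta)\,r\,(z/r)^k &&\text{if } z<r, &&\text{(R2)}\\
&r-\Phi(r,z)\ge\theta\, r\,(z/r)^k &&\text{if } z\le r/2,\ r>0. &&\text{(R3)}
\end{aligned}$$

Every such rule satisfies

$$\Phi(r,z)\ge\theta\max(r,z). \tag{2}$$

For $y\in[0,1]$ we have $\alpha y/2\le1-\sqrt{1-\alpha y}\le(1-\sqrt{\beta_2})y$. Taking $y=1-z^2/r^2$ shows that ADAM has order $0$, and taking $y=z^2/r^2$ shows that YOGI has order $2$. In both cases $\theta=\min(\alpha/4,\sqrt{\beta_2})$ works, and (R1) is immediate.

**Theorem 1.** *Fix a rule of order $k$, any $\eta,\epsilon,\beta_1,r_0$, and noise satisfying (A). The following are equivalent.*

*(i) $\mathbb E|\xi_i|^k=\infty$ for every $i$.*

*(ii) For every bounded separable $f(x)=\sum_if_i(x_i)$ and every starting point, $\mathbb E\|\nabla f(x_a)\|^2\to0$ as $T\to\infty$.*

*(iii) For every convex $f$, compact box $X$ and starting point in $X$, Algorithm 1 with projection onto $X$ satisfies $\mathbb Ef(x_a)-\min_Xf\to0$.*

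*Moreover, suppose $k>1$ and $\max_i\mathbb E|\xi_i|^p\le M_p<\infty$ for some $p>1$. Then the upper limits of the errors in (ii) and (iii) are at most*

$$C\,\big(\min_i\mathbb E|\xi_i|^k\big)^{-\kappa}, \tag{3}$$

*where $C,\kappa>0$ depend on the noise only through $p$ and $M_p$.*

Proofs are given in the Appendix. Averaging a fixed number of independent copies of $\xi$ does not affect (i), so we obtain the following.

**Corollary 1.** *Fix any hyperparameters and any minibatch size. For ADAM, (ii) and (iii) fail under every noise law in (A). For YOGI, they hold if and only if every coordinate of the noise has infinite variance.*

Here is the intuition. ADAM forgets a gradient of size $z$ in about $\log z$ steps. YOGI must remove an amount of order $z^2$ from $v_t$ by subtraction. If the variance is infinite, one may therefore expect an infinite mean recovery time, and a small effective learning rate at most times. This argument is incomplete, because the same heavy tails also speed up the subtraction. Lemma 1 shows that the upward jumps prevail in the time average, for every $\beta_2$ and without any regularity of the tails.

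The bound (3) also applies to bounded noise. For symmetric Pareto noise with index in $(1,2)$, truncated at $M$, the bound of [1] grows with $M$. By (3), YOGI's actual floor tends to zero.

### 3.2 Yogi

We now remove separability and additivity, and we determine the scale of the effective learning rate.

**Theorem 2.** *Let $f$ be bounded, assume (P), and run YOGI with any $\eta,\epsilon,\beta_1,\beta_2$. There are $C,\kappa>0$, independent of $T$, such that for every $A\ge1$, with probability at least $1-CA^{-\kappa}$, all coordinates satisfy*

$$A^{-1}T^{-1/p_i}\le\gamma_{a-1,i}\le A\,T^{-1/p_i}\qquad\text{and}\qquad(\partial_if(x_a))^2\le A\,T^{-(1-1/p_i)} .$$

Thus each coordinate settles at the step size $T^{-1/p_i}$ that one would choose for SGD [12], although YOGI knows neither $T$ nor $p_i$.

**Corollary 2.** *Let $f$ be bounded, let (P) hold for all $T$ with the same constants, and put $p=\min_ip_i$. At any fixed confidence level, YOGI reaches $\|\nabla f(x_a)\|^2\le\delta$ with $O(\delta^{-p/(p-1)})$ stochastic gradients. Also $\mathbb E\|\nabla f(x_a)\|^2\to0$.*

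Together with the negative half of Theorem 1, this places the transition for general bounded objectives at tail index $2$.

If $f$ is unbounded above, the rare periods with a large effective learning rate can do lasting damage. Whether they do is decided by the function

$$\Lambda(s)=\int_\alpha^\infty\frac{(1+y)^{s/2}-1}{y^{1+p/2}}\,dy-\int_0^\alpha\frac{1-(1-y)^{s/2}}{y^{1+p/2}}\,dy,\qquad 0<s<p. \tag{4}$$

It is continuous in $(s,\beta_2)$, strictly increasing in $\beta_2$, and positive for $\beta_2$ near $1$. So there is a unique $\beta_2^*(p)\in[0,1)$ such that $\Lambda(p-1)$ is positive for $\beta_2>\beta_2^*(p)$ and negative for $\beta_2<\beta_2^*(p)$.

**Theorem 3.** *Run YOGI with any $\eta,\epsilon,r_0$.*

*(a) Let $\beta_2>\beta_2^*(p)$, and take any $s\in(0,p-1)$ with $\Lambda(s)>0$. For every $f$, every $\beta_1$, all noise satisfying (E) and every $A\ge1$, with probability at least $1-C/A$,*

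$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le A^2\,T^{-(p-1-s)/p}.$$

*In particular, $\mathbb E\|\nabla f(x_a)\|^2\to0$. If $p(1-\beta_2)^{1-p/2}\le\beta_2$, then $\beta_2>\beta_2^*(p)$ and every $s\in(0,p-1)$ is allowed.*

*(b) Let $\beta_2<\beta_2^*(p)$ and $\beta_1=0$. There are a convex $f$ on $\mathbb R$, additive noise satisfying (E), a starting point and $\mu>0$ such that, with probability at least $1/2$, $f'(x_t)=\mu$ for all $t$ and $f(x_t)\to\infty$.*

At $s=p-1$, the second integral in (4) diverges as $p\to2$ while the first stays bounded. Hence $\beta_2^*(p)\to1$, and both regimes occur. The default $\beta_2=0.999$ meets the explicit condition in (a) for all $p\le1.8$.

**Corollary 3.** *Suppose the stochastic gradients have bounded variance, as in [1]. Add to each coordinate an independent symmetric variable $W$ with $\mathbb P(|W|>u)=u^{-1.8}$ for $u\ge1$. Run YOGI on these gradients with $\beta_2=0.999$, any $\eta,\epsilon,\beta_1$, and minibatch size one. Then $\|\nabla f(x_a)\|^2=O(T^{-4/9+\zeta})$ in probability, for every $\zeta>0$.*

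**Discussion about Theoretical Results.** The analysis in [1] takes $\beta_1=0$, $\eta=O(\epsilon/L)$ and $1-\beta_2=O(\epsilon^2/G^2)$, where $G$ bounds the sampled gradients, and it needs a growing minibatch for convergence. Theorems 1 and 2 need none of these conditions. Theorem 3 needs one condition on $\beta_2$, and part (b) shows that it cannot be relaxed, except possibly at the critical value. In Corollary 3, a larger constant $\beta_2$ permits a tail index closer to $2$, so the exponent can be brought arbitrarily close to the exponent $1/2$ of tuned SGD.

## 4 Discussion

The intuition behind YOGI has an exact form: control of order $k$ replaces learning rate decay when the $k$-th moment of the noise is infinite. A bound that increases with the variance cannot detect this effect.

Our results have limits. They concern a typical iterate, and we have not optimized the constants or the exponent $\kappa$. For non-separable nonconvex objectives we treat tail indices below $2$ and finite variance, but not every infinite-variance law; tail index exactly $2$ remains open. So does the critical case $\beta_2=\beta_2^*(p)$. We report no experiments, and Corollary 3 is not a recommendation to add noise in practice.

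# Appendix

The proofs use three lemmas, which are stated and proved in Section D.

## A Proof of Theorem 1

### Sufficiency and the bound (3)

Since $\xi$ is integrable, (i) forces $k>1$, so assume $k>1$. Fix a coordinate $i$ and omit it from $x_t,m_t,g_t,r_t,\gamma_t,\xi$. Let $Z=1+G+|\xi|$. Conditionally on the past, $|g_t|$ is stochastically dominated by $Z$, and for $u\ge1$,

$$\mathbb P_t(|g_t|>u)\ge\mathbb P(Z>u+1+2G)\ge\mathbb P(Z>(2+2G)u).$$

So Lemma 1 applies with $K=2+2G$ and every $R$. Let $T\to\infty$ and then $R\to\infty$. Since $H(u^3)\le u^{3k}$, Markov's inequality gives

$$\limsup_{T\to\infty}\mathbb P(r_{a-1}\le u^3)\le Cu^{3k\lambda}(\mathbb EZ^k)^{-\lambda}\qquad(u\ge1), \tag{5}$$

where $\infty^{-\lambda}=0$. Here and in (6) and (7), $C$ and $\lambda$ depend neither on $u$ nor on the noise law.

Let $\chi:\mathbb R\to\mathbb R$ have a bounded Lipschitz derivative, and suppose that along the run

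$$0\le\chi(x_t)\le B,\qquad\chi(x_{t+1})\le\chi(x_t-\gamma_tm_t).$$

Put $\phi_t=\chi'(x_t)m_t$ and $e_t=C_\chi|m_t|\min(1,\gamma_t|m_t|)$, where $C_\chi=\max(\mathrm{Lip}\,\chi',2\sup|\chi'|)$. Set $\phi_0=e_0=0$. By the mean value theorem,

$$\chi(x_{t+1})\le\chi(x_t)-\gamma_t\phi_t+\gamma_te_t.$$

Dividing by $\gamma_t$ and summing by parts yields

$$\sum_{t=1}^T\phi_t\le\frac B\eta\Big(r_0+\epsilon+\sum_{t=1}^T(r_t-r_{t-1})_+\Big)+\sum_{t=1}^Te_t .$$

With or without projection, $|x_{t+1}-x_t|\le\gamma_t|m_t|$. Therefore

$$(1-\beta_1)\chi'(x_t)g_t=\phi_t-\beta_1\chi'(x_t)m_{t-1}\le\phi_t-\beta_1\phi_{t-1}+e_{t-1}.$$

Sum over $t$ and use $\mathbb E|m_T|\le\mathbb EZ$ to obtain

$$\mathbb E[\chi'(x_a)g_a]\le C\,\mathbb E[(r_a-r_{a-1})_++e_a]+O(1/T). \tag{6}$$

By (R1), (R2) and (2), both $(r_t-r_{t-1})_+$ and $e_t$ are at most $CY\min(1,Y/r_{t-1})$, with $Y=|g_t|$ and $Y=|m_t|$ respectively. The minimum is read as $1$ when $r_{t-1}=0$. For $u\ge1$,

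$$Y\min(1,Y/r)\le2(Y-u/2)_++1/u+u\,\mathbf 1\{r\le u^3\}.$$

In both cases $\mathbb E(Y-u/2)_+\le\mathbb E(Z-u/2)_+$. For $Y=|m_t|$ this is Jensen's inequality, since $m_t$ is a convex combination of $0,g_1,\dots,g_t$. Hence (5) and (6) give

$$\limsup_{T\to\infty}\mathbb E[\chi'(x_a)g_a]\le C\Big(\mathbb E(Z-u/2)_++\frac1u+u^{1+3k\lambda}(\mathbb EZ^k)^{-\lambda}\Big). \tag{7}$$

Under (i), the last term vanishes and the others tend to zero as $u\to\infty$. For (3), use $\mathbb E(Z-u/2)_+\le(u/2)^{1-p}\mathbb EZ^p$ and take $u=(\mathbb EZ^k)^{\lambda/(2+6k\lambda)}$. The right side of (7) is then at most $C(\mathbb E|\xi|^k)^{-\kappa}$.

By unbiasedness, $g_a$ in (7) may be replaced by the true partial derivative. It remains to choose $\chi$ and sum over the coordinates.

For (ii), take $\chi_i=f_i-\inf f_i$. For (iii), let $x^*$ minimize $f$ on $X$. Take $\chi_i(y)=(y-x_i^*)^2/2$ on the $i$-th side of $X$, extended linearly to a $C^1$ function. Projection does not increase $\chi_i$, and convexity gives $f(x)-f(x^*)\le\sum_i\chi_i'(x_i)\partial_if(x)$ on $X$.

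### Necessity

Suppose $\mathbb E|\xi_i|^k<\infty$ for some $i$, and again omit $i$. With $n=\max(k,1)$ we have $\mathbb E|\xi|^n<\infty$. Consider any $f$ that depends only on this coordinate and has $|f'|\le1$. The constants below do not depend on $f$.

The support of $\xi$ contains two points. So there are $\delta,M>0$ such that

$$\mathbb P(|y+\xi|\ge\delta,\ |\xi|\le M)\ge\delta\qquad\text{for all }y\in\mathbb R. \tag{8}$$

Write $r=r_{t-1}$ and $z=|g_t|$, and suppose $r\ge2(M+1)$. If $z\le r/2$, then (R3) gives $r^n-r_t^n\ge r^{n-1}(r-r_t)\ge\theta z^n$. With (R1), (R2) and (8), this implies

$$\mathbb E_tr_t^n-r^n\le\theta^{-n}\,\mathbb E[(1+|\xi|)^n;\,1+|\xi|\ge r]-\theta\delta^{n+1}.$$

The first term tends to zero as $r\to\infty$. For every $r$, the drift is at most $\theta^{-n}\mathbb E(1+|\xi|)^n$. So there is $r_*$ with

$$\mathbb E_tr_t^n-r_{t-1}^n\le-c+C\,\mathbf 1\{r_{t-1}\le r_*\}.$$

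Summing gives $\liminf_T\mathbb P(r_{a-1}\le r_*)\ge c/C$. Since $\mathbb E|m_t|\le1+\mathbb E|\xi|$, there is $M'$ such that the event $\{r_{a-1}\le r_*,\ |m_{a-1}|\le M'\}$ also has probability bounded below for large $T$.

On this event, apply (8) with $y=f'(x_a)+\beta_1m_{a-1}/(1-\beta_1)$. With conditional probability at least $\delta$,

$$(1-\beta_1)\delta\le|m_a|\le M'+M+1,\qquad r_a\le\max(r_*,(M+1)/\theta).$$

Hence there are $0<h_1<h_2$, independent of $f$, with

$$\liminf_{T\to\infty}\mathbb P(h_1\le\gamma_a|m_a|\le h_2)>0. \tag{9}$$

To refute (ii), take $f(x)=\omega^{-1}\cos(\omega x)$ with $\omega=\pi/(2h_2)$. On the event in (9),

$$|f'(x_a)|+|f'(x_{a+1})|\ge|\sin\omega(x_{a+1}-x_a)|\ge\sin(\omega h_1)>0 .$$

To refute (iii), take $f(x)=\sqrt{1+x^2}$ and $X=[-1,1]^d$. On the event in (9), one of $|x_a|,|x_{a+1}|$ is at least $\min(1,h_1/2)$. The laws of $x_a$ and $x_{a+1}$ differ by at most $1/T$ in total variation, so in both cases the error stays away from zero. $\square$

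## B Proof of Theorem 2

Normalize so that $0\le f\le B$, and put $\tau_i=T^{1/p_i}$.

**Step 1: the size of $r_{a-1}$.** Fix a coordinate and omit it. Let $\mathbb P(Z>u)=\min(1,Ku^{-p})$. If $\theta\tau\ge1$, then by (P), Lemma 1 applies with $k=2$, with $K^2$ in place of $K$, and with $R=\theta\tau$.

Here $H(u)$ lies between two constant multiples of $\bar u^{2-p}$. With $\lambda'=\lambda(2-p)<p$, we therefore have

$$F(R)\le C\int_1^Ru^{p-1-\lambda'}du\le CT\tau^{-\lambda'}.$$

Lemma 1 gives $\mathbb E(\tau/\bar r_{a-1})^{\lambda'}\le C$. This bound is trivial if $\theta\tau<1$. By Markov's inequality and (15), for some $\kappa>0$,

$$\mathbb P\big(\tau_i/A\le\bar r_{a-1,i}\le A\tau_i\ \text{ for all } i\big)\ge1-CA^{-\kappa}. \tag{10}$$

**Step 2: weighted descent.** We discount the times at which some coordinate has a large effective learning rate. Define

$$w_t=\min\Big(1,\ \min_i\bar r_{t,i}^2/\tau_i^2\Big).$$

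YOGI satisfies $|\bar r_t^2-\bar r_{t-1}^2|\le g_t^2$, so (14) gives

$$\mathbb E|w_t-w_{t-1}|\le\sum_i\mathbb E\min(1,g_{t,i}^2/\tau_i^2)\le C/T .$$

Also $w_t\bar r_{t,i}^{-p_i}\le w_t^{p_i/2}\bar r_{t,i}^{-p_i}\le1/T$. In the notation of Lemma 2, this means $w_tQ_t\le d/T$.

Multiply (16) by $w_{t-1}$, take expectations and sum by parts. Since $\mathbb E\|m_t\|\le C$,

$$\sum_{t=1}^T\mathbb E[w_{t-1}D_t]\le B\Big(1+\sum_{t=1}^T\mathbb E|w_t-w_{t-1}|\Big)+\frac CT\sum_{t=1}^T\mathbb E(1+\|m_{t-1}\|)\le C.$$

Thus $w_{a-1}D_a\le A/T$ with probability at least $1-C/A$.

**Step 3: conclusion.** We always have $c/\bar r_{t,i}\le\gamma_{t,i}\le C/\bar r_{t,i}$. On the event in (10), this gives the bounds on $\gamma_{a-1,i}$ up to constants, and $w_{a-1}\ge A^{-2}$. Intersecting with the event of Step 2, we get

$$(\partial_if(x_a))^2\le D_a/\gamma_{a-1,i}\le CA^4\tau_i/T .$$

Renaming $CA^4$ as $A$ and adjusting $C,\kappa$ proves the theorem. $\square$

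Corollary 2 follows by fixing $A$. Its last claim follows because $\nabla f$ is bounded.

## C Proof of Theorem 3

### Part (a)

By continuity, an $s\in(0,p-1)$ with $\Lambda(s)>0$ exists. Fix a coordinate. By Lemma 3 there is $r_*\ge1$ such that $\mathbb E_tr_t^s-r_{t-1}^s\ge c\,r_{t-1}^{s-p}$ whenever $r_{t-1}\ge r_*$.

Let $V_t=\max(r_t,r_*)^s$. If $r_{t-1}<r_*$, then $V_t\ge V_{t-1}$, and $V_t\ge(2r_*)^s$ on the event $|g_t|>2r_*/\theta$. The conditional probability of that event is bounded below. So in all cases $\mathbb E_tV_t-V_{t-1}\ge c\,\bar r_{t-1}^{-p}$. Integrating (15) gives $\mathbb EV_T\le CT^{s/p}$. Summing over time and coordinates, we obtain

$$\sum_{t=0}^{T-1}\mathbb EQ_t\le CT^{s/p}. \tag{11}$$

Next we bound the momentum term in (16). Let $1\le j\le t$. In each coordinate, either $\bar r_t^2\ge\bar r_j^2/2$, or

$$\sum_{l=j+1}^t\min(1,2g_l^2/\bar r_j^2)\ge1.$$

By (14) and Markov's inequality, the second event has $\mathbb P_{j+1}$-probability at most $C(t-j)\bar r_j^{-p}$. Since $\bar r_t^{-p}\le1$, it follows that $\mathbb E_{j+1}Q_t\le C(1+t-j)Q_j$. Moreover $Q_j\le\theta^{-p}Q_{j-1}$ by (2), and $\mathbb E_j\|g_j\|\le C$. Therefore

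$$\mathbb E[\|m_t\|Q_t]\le\sum_{j=1}^t\beta_1^{t-j}\,\mathbb E[\|g_j\|Q_t]\le C\sum_{j=1}^t\beta_1^{t-j}(1+t-j)\,\mathbb EQ_{j-1}.$$

By (11), the sum of these terms over $t<T$ is at most $CT^{s/p}$. Telescoping (16) now gives

$$\sum_{t=1}^T\mathbb ED_t\le f(x_1)-\inf f+CT^{s/p}.$$

By Markov's inequality and (15), with probability at least $1-C/A$ we have both $\sum_tD_t\le AT^{s/p}$ and $\min_{t\le T,i}\gamma_{t,i}\ge A^{-1}T^{-1/p}$. These give the stated bound. Convergence in expectation follows because $\nabla f$ is bounded.

For the explicit condition, put $q=p/2$ and $h=s/2$, and rewrite (4) as

$$\Lambda(s)=\int_0^\infty\frac{(1+y)^h-1}{y^{1+q}}\,dy-\int_0^\alpha\frac{(1+y)^h-(1-y)^h}{y^{1+q}}\,dy .$$

The first integral strictly exceeds

$$h\int_0^\infty\frac{\log(1+y)}{y^{1+q}}\,dy=\frac{h\pi}{q\sin\pi q}\ge\frac h{q(1-q)}.$$

The numerator in the second is at most $2hy/\beta_2$, so that integral is at most $2h\alpha^{1-q}/(\beta_2(1-q))$. Hence $p\,\alpha^{1-q}\le\beta_2$ implies $\Lambda(s)>0$ for all $s\in(0,p)$.

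### Part (b)

Since $\Lambda(p-1)<0$, we can choose $p-1<s<s'<\min(1,2s)$ with $\Lambda(s)<0$ and $\Lambda(s')<0$. Put $\nu=s'/s\in(1,2)$.

**The instance.** Let $\mathbb P(Z>u)=u^{-p}$ for $u\ge1$. For a large $M\ge2$, set $\mu=\frac12\mathbb E[Z;Z>M]$. Define a random sign $S$ by

$$S=1\ \text{ if }Z>M,\qquad\mathbb E[S\mid Z]=-\frac{\mu}{\mathbb E[Z;Z\le M]}\ \text{ if }Z\le M .$$

This is possible for large $M$, and $\mathbb E[SZ]=\mu$. Take $\xi=SZ-\mu$. Let $f(x)=\mu x^2/2$ for $|x|\le1$ and $f(x)=\mu(|x|-1/2)$ otherwise. Then (E) holds, and $g_t=S_tZ_t$ whenever $x_t\ge1$.

Consider the run driven by $g_t=S_tZ_t$ at all times. Its displacement $x_t-x_1$ does not depend on $x_1$. We will show that it tends to $+\infty$ almost surely. Its infimum is then almost surely finite, so for large $x_1$ this run stays in $[1,\infty)$ with probability at least $1/2$. On that event it coincides with the true run, which proves (b).

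**Drift.** The chain $r_t$ depends only on the $Z_t$, so the numbered constants below do not depend on $M$. Write $\bar r=\bar r_{t-1}$. If $Z_t\le2$, then $\gamma_t\ge c/\bar r$. If $Z_t>M$, then (2) and $0<p-s<1$ give

$$\gamma_t\le\frac C{\max(\bar r,M)}\le C\,\bar r^{s-p}M^{p-s-1}.$$

Since $x_{t+1}-x_t=-\gamma_tS_tZ_t$, it follows that

$$\mathbb E_t[x_{t+1}-x_t]\ge\mu\big(c_1/\bar r-C_1M^{p-s-1}\bar r^{s-p}\big). \tag{12}$$

For $h\in\{s,s'\}$ we also have

$$\mathbb E_tr_t^h-r_{t-1}^h\le-c_2\,\bar r^{h-p}+C_2/\bar r . \tag{13}$$

This follows from Lemma 3 when $r_{t-1}$ is large, and from $\mathbb EZ^h<\infty$ otherwise. Define

$$Y_t=x_t-\frac{C_1}{c_2}\,\mu M^{p-s-1}r_{t-1}^s,\qquad\Delta_t=Y_{t+1}-Y_t .$$

By (12) and (13),

$$\mathbb E_t\Delta_t\ge\frac\mu{\bar r}\Big(c_1-\frac{C_1C_2}{c_2}M^{p-s-1}\Big).$$

Because $p-s-1<0$, we can fix $M$ so large that $\mathbb E_t\Delta_t\ge\mu c_1/(2\bar r)$.

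**Fluctuations.** Let $U_t=1+\sum_{j=1}^t1/\bar r_{j-1}$, which is predictable. The strong law gives $\bar r_t\le C\max_{j\le t}Z_j=O(t)$ almost surely, so $U_t\to\infty$. The update rule gives

$$|x_{t+1}-x_t|\le C\min(1,Z_t/\bar r),\qquad|r_t^s-r_{t-1}^s|\le C\bar r^s\min\big((Z_t/\bar r)^2,(Z_t/\bar r)^s\big).$$

Using $p-1<s'<p<2\nu$, we deduce

$$\mathbb E_t|\Delta_t|^\nu\le C(\bar r^{-1}+\bar r^{s'-p})\le C\bar r^{s'-p}.$$

Dividing (13) with $h=s'$ by $U_t^\nu$ yields

$$\frac{c_2\,\bar r^{s'-p}}{U_t^\nu}\le\frac{r_{t-1}^{s'}}{U_{t-1}^\nu}-\mathbb E_t\frac{r_t^{s'}}{U_t^\nu}+C_2\frac{U_t-U_{t-1}}{U_t^\nu}.$$

The first two terms telescope in expectation, and the last terms sum to at most $C_2/(\nu-1)$. Thus $\sum_t\mathbb E|\Delta_t/U_t|^\nu<\infty$.

Martingale differences $d_t$ satisfy $\mathbb E|\sum d_t|^\nu\le2\sum\mathbb E|d_t|^\nu$ for $1\le\nu\le2$ [18]. So the martingale $\sum_t(\Delta_t-\mathbb E_t\Delta_t)/U_t$ is bounded in $L^\nu$ and converges almost surely. By Kronecker's lemma, $\sum_{j\le t}(\Delta_j-\mathbb E_j\Delta_j)=o(U_t)$. We conclude that, almost surely,

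$$x_{t+1}\ge Y_{t+1}\ge Y_1+\frac{\mu c_1}2(U_t-1)-o(U_t)\to\infty.\qquad\square$$

### Proof of Corollary 3

Let $g$ be a coordinate of the original stochastic gradient, so that $\mathbb E_tg^2\le C$. Then $\mathbb P_t(|g|>u^{0.95})\le Cu^{-1.9}$. On the complementary event, $|g+W|$ and $|W|$ differ by at most $u^{0.95}$. Hence $u^{1.8}\,\mathbb P_t(|g+W|>u)\to1$ uniformly, which is (E). Since $1.8\cdot(0.001)^{0.1}<0.91<0.999$, Theorem 3(a) applies with $s$ arbitrarily small. Markov's inequality over $a$ completes the proof. $\square$

## D Auxiliary Lemmas

The first lemma bounds the time that $r_t$ spends at small values.

**Lemma 1.** *Let $\Phi$ have order $k>1$. Fix a coordinate and write $z_t=|g_t|$. Let $Z\ge1$ be a random variable and let $K,R\ge1$. Suppose that, for all $t\le T$,*

$$\mathbb P_t(z_t>u)\le\mathbb P(Z>u)\quad(u\ge0),\qquad\mathbb P_t(z_t>u)\ge K^{-1}\mathbb P(Z>Ku)\quad(1\le u\le R/\theta).$$

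*Put $H(u)=\mathbb E[\min(Z,\bar u)^k]$. There are $\lambda\in(0,1]$ and $C$, depending only on $k,\theta,K$, such that*

$$\mathbb E\,H(r_{a-1})^{-\lambda}\le CH(R)^{-\lambda}+\frac{F(R)}T,\qquad\text{where }F(r)=\int_1^{\min(\bar r,R)}\frac{u^{k-1}}{H(u)^{1+\lambda}}\,du .$$

*Proof.* The function $H$ is nondecreasing and at least $1$, and $H(Nu)\le N^kH(u)$ for $N\ge1$. It is locally absolutely continuous, with $H'(u)=ku^{k-1}\mathbb P(Z>u)$ for almost every $u>1$. Write $r=r_{t-1}$ and $z=z_t$, and let $\lambda\in(0,1]$.

*Downward moves.* These occur only if $z<r$. In that case $r_t\ge\theta r$ and $r-r_t\le r^{1-k}z^k$. On $[r_t,r]$, the integrand of $F$ is at most $\theta^{-2k}r^{k-1}H(r)^{-1-\lambda}$. Since $\mathbb E_t[z^k;z<r]\le H(r)$,

$$\mathbb E_t(F(r)-F(r_t))_+\le\theta^{-2k}H(r)^{-\lambda}.$$

*Upward moves.* Let $N=K/\theta$, and suppose $\bar r\le R$. For $u\in[\bar r,R]$, the event $z>u/\theta$ implies $r_t>u$ by (R1). Therefore

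$$\begin{aligned}
\mathbb E_t(F(r_t)-F(r))_+&=\int_{\bar r}^R\frac{u^{k-1}\,\mathbb P_t(r_t>u)}{H(u)^{1+\lambda}}\,du\ \ge\ \frac1K\int_{\bar r}^R\frac{u^{k-1}\,\mathbb P(Z>Nu)}{H(Nu)^{1+\lambda}}\,du\\
&=\frac{H(N\bar r)^{-\lambda}-H(NR)^{-\lambda}}{\lambda kKN^k}\ \ge\ \frac{N^{-k}H(r)^{-\lambda}-H(R)^{-\lambda}}{\lambda kKN^k}.
\end{aligned}$$

If $\bar r>R$, the last expression is negative, so it is still a lower bound.

The upward estimate carries a factor $1/\lambda$, and the downward estimate does not. Choosing $1/\lambda=kKN^{2k}(1+\theta^{-2k})$ gives

$$\mathbb E_tF(r_t)-F(r_{t-1})\ge H(r_{t-1})^{-\lambda}-CH(R)^{-\lambda}.$$

Sum over $t$ and use $0\le F\le F(R)$. $\square$

**Lemma 2.** *Run YOGI under the upper bound in (P). For $t\le T$, $u\ge1$ and $A>0$, each coordinate satisfies*

$$\mathbb E_t|g_t|\le C,\qquad\mathbb E_t\min(1,g_t^2/u^2)\le Cu^{-p_i},\qquad\mathbb E_t\big[|g_t|\min(1,g_t^2/u^2)\big]\le Cu^{1-p_i}, \tag{14}$$

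$$\mathbb P\Big(\max_{t\le T}\bar r_{t,i}>AT^{1/p_i}\Big)\le CA^{-p_i}. \tag{15}$$

*Further, put $\rho=\beta_1/(1-\beta_1)$ and*

$$y_t=x_t-\rho\gamma_{t-1}m_{t-1},\qquad D_t=\sum_i\gamma_{t-1,i}(\partial_if(x_t))^2,\qquad Q_t=\sum_i\bar r_{t,i}^{-p_i}.$$

*Then*

$$\mathbb E_tf(y_{t+1})\le f(y_t)-D_t+C(1+\|m_{t-1}\|)\,Q_{t-1}. \tag{16}$$

*Proof.* Integrating the tail bound gives (14), because $1<p_i<2$. Inequality (15) follows from $r_t\le\max(r_0,\sqrt2\max_{j\le t}|g_j|)$ and a union bound.

Fix a coordinate and write $r=r_{t-1}$. If $r\ge1$, then (2) and $|r_t-r|\le g_t^2/r$ imply

$$|\gamma_t-\gamma_{t-1}|\le\frac\eta{\theta r}\min(1,g_t^2/r^2),\qquad\gamma_t|g_t|\le\frac\eta\theta\min(1,|g_t|/r).$$

If $r<1$, we use $|\gamma_t-\gamma_{t-1}|\le\eta/\epsilon$ and $\gamma_t|g_t|\le\eta/\theta$ instead. In both cases, (14) gives

$$\mathbb E_t\big[|\gamma_t-\gamma_{t-1}|(1+|g_t|)+(\gamma_tg_t)^2\big]\le C\bar r^{-p_i}. \tag{17}$$

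Returning to vectors, the updates imply

$$y_{t+1}=y_t-\gamma_tg_t-\rho(\gamma_t-\gamma_{t-1})m_{t-1}.$$

Apply smoothness to the first increment and the gradient bound to the second:

$$\begin{aligned}
f(y_{t+1})\le{}&f(y_t)-\langle\nabla f(y_t),\gamma_{t-1}g_t\rangle+\frac L2\|\gamma_tg_t\|^2\\
&+G\|(\gamma_t-\gamma_{t-1})g_t\|_1+G\rho\|(\gamma_t-\gamma_{t-1})m_{t-1}\|_1 .
\end{aligned}$$

By (17), the last three terms have conditional expectation at most $C(1+\|m_{t-1}\|)Q_{t-1}$. By unbiasedness and smoothness,

$$\mathbb E_t\langle\nabla f(y_t),\gamma_{t-1}g_t\rangle\ge D_t-LG\rho\|\gamma_{t-1}\|^2\|m_{t-1}\|.$$

Since $\|\gamma_{t-1}\|^2\le CQ_{t-1}$, inequality (16) follows. $\square$

**Lemma 3.** *Run YOGI under (E), fix a coordinate, and let $0<s<p$. As $r=r_{t-1}\to\infty$,*

$$\mathbb E_tr_t^s-r^s=\Big(\frac p2\,\alpha^{p/2}c_t\,\Lambda(s)+o(1)\Big)r^{s-p},$$

*uniformly in $t$ and the history.*

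*Proof.* Let $\psi(u)=\Phi(1,u)^s-1$ and $z=|g_t|$. By homogeneity, the left side equals $r^s\,\mathbb E_t\psi(z/r)$. We have $\psi(0)=\psi(1)=0$, and $\psi$ is continuously differentiable apart from its jump at $1$. Hence

$$\mathbb E_t\psi(z/r)=\int_0^\infty\psi'(u)\,\mathbb P_t(z>ru)\,du-\psi(1^-)\,\mathbb P_t(z\ge r)+\psi(1^+)\,\mathbb P_t(z>r).$$

Now $|\psi'(u)|\le Cu$ on $(0,1)$ and $|\psi'(u)|\le Cu^{s-1}$ on $(1,\infty)$, so $|\psi'(u)|u^{-p}$ is integrable. Also $r^p\,\mathbb P_t(z>ru)\le Cu^{-p}$ for all $u>0$. By (E) and dominated convergence, $r^p\,\mathbb E_t\psi(z/r)$ differs by a uniform $o(1)$ from

$$c_t\Big(\int_0^\infty\psi'(u)u^{-p}du+\psi(1^+)-\psi(1^-)\Big)=c_t\int_0^\infty\psi(u)\,p\,u^{-p-1}du .$$

The equality is integration by parts. The substitution $y=\alpha u^2$ turns the last integral into $\frac p2\alpha^{p/2}\Lambda(s)$. $\square$
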